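# Model-Free Stateful Strategic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who assesses the same person repeatedly seldom knows how that person's effort turns into features, what it costs, or how it accumulates. We ask whether she can still match a fully informed decision-maker when the person plans ahead and knows that she is learning. We allow arbitrary effort sets, nonlinear conversions, private costs and a hidden state. For an agent with discount factor $1-1/\tau$, the minimax regret over $T$ rounds is
$$\widetilde\Theta\big(T/\sqrt{\tau}+\tau\big).$$
This holds when differences in state can be made up at bounded cost, the choice of rule has a constant effect on the agent's utility, and the number of features $n$ is between logarithmic and polynomial in $T$. The upper bound is attained by a simple sequence of linear assessment rules and depends only logarithmically on $n$. Against a myopic agent, learning takes $e^{\Omega(n)}$ rounds. Foresight is usually treated as an obstacle to learning, but a moderate amount of it removes the curse of dimensionality. We also treat the original model of Harris, Heidari and Wu, in which effort accumulates forever and the agent does not discount. There, under a margin condition, we obtain regret that is independent of the horizon and of both dimensions.

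## 1 Introduction

People adapt to the rules that assess them. Kleinberg and Raghavan [14] characterized the effort that a rule can induce in one interaction. Harris, Heidari and Wu [11] extended the question to many rounds, with an agent who plans ahead and whose effort builds up in a hidden state. Both papers give the principal a complete description of the agent. The second closes by asking what can be done when the parameters are unknown. It also asks about nonlinear effort conversion, other costs, decaying effort and bounded rationality.

There are two known reasons for pessimism. First, even against a myopic agent, a good rule may occupy an exponentially small part of the principal's strategy space [16, 22]. Second, an agent who expects his behavior to be used against him will disguise it [2, 3]. The standard remedy for the second problem is to react so slowly that the agent behaves myopically [10]. That remedy leaves the first problem in place.

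**Our model-free setting.** We keep the linear assessment rules of [11] and take away the principal's knowledge. She sees the agent's features and a noisy measurement of her own payoff, and she commits in advance to how future rules will depend on what she sees. The agent knows his own technology and responds to the whole policy, possibly only approximately. The principal competes with the best schedule of rules that she could have announced with full information.

**Example 1.1.** A teacher grades a student weekly on a weighted average of $n$ components. The student has a vast number of ways to spend a week, and the teacher knows none of them. Ungraded conversations give her a noisy sense of how much he is learning. Trying out weight vectors may take exponentially long. Instead, she lets the student choose which component counts each week, provided that his learning keeps up with a quota. If he falls behind, she briefly grades him on his weakest components and raises the quota. A student who cares about future grades now searches for a way of learning that also scores well. The teacher has only one number left to find: how high the quota can be.

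**Summary of results and techniques.** Our main result determines the minimax regret as a function of the agent's effective horizon $\tau$.

- One explicit policy has regret $\widetilde O(T/\sqrt\tau+\tau)$ (Theorem 4.1). It needs no convexity or smoothness, and no bound on the number of efforts or states. With a suitably patient agent, average regret $\epsilon$ is reached in $\widetilde O(\epsilon^{-3}\log n)$ rounds.
- Both terms are necessary for every policy, even with arbitrary communication (Theorem 4.3). Regret therefore falls and then rises with patience, and its minimum is $\widetilde\Theta(T^{2/3})$.
- In the linear, undiscounted, fixed-budget model of [11], regret is $O(\delta^{-3/2})$, where $\delta$ is a margin of the instance (Theorem 5.1).

The main difficulty is to keep an optimizing agent from gambling with punishment when the principal does not know what compliance costs him. We use a ladder of increasing quotas. By concavity, the unknown cost of a higher quota dominates the unknown gain from missing the current one, so the principal needs to know neither.

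### 1.1 Related work

Against myopic agents, incentives can be learned efficiently under convexity assumptions [8, 18]. Without such assumptions there are exponential lower bounds [16], and in contract design the regret exponent approaches 1 as the number of outcomes grows [1, 22].

The closest work is that of Haghtalab, Lykouris, Nietert and Wei [10]. They use delays to reduce learning against a discounting agent to robust learning against a myopic one, and they apply the reduction to several structured, stateless problems. Non-myopic agents are also studied in [21, 23]. The guarantees of [10] weaken as the agent becomes more patient, and they require a myopic problem that is learnable. We borrow their use of delay between experiments, but within an experiment we rely on the agent's foresight. Our $\Omega(\tau)$ bound adapts the imitation argument of Amin, Rostamizadeh and Syed [2]. Prior-free mechanisms [4, 7] address unknown states of nature when payoff functions are known.

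Several ingredients come from repeated games. Review strategies are due to Radner [17]. Rewarding an agent with control appears in Li, Matouschek and Powell [15]. Multiplicative weights holds an opponent to his minmax value [9]. For *known* games, Hörner and Takahashi [12] and Sugaya and Wolitzky [19, 20] relate discounting to efficiency losses, including losses of square-root order. Our lower bound uses a variance decomposition of the kind in [19]. Section 5 draws on Chassang's running accounts [6] and on the idea of having an agent exhibit his capabilities [13]. To our knowledge, the analysis of the quota ladder and the regret bounds proved here are new.

## 2 Problem formulation

A principal (she) and an agent (he) interact for $T\ge2$ rounds. There are $n\ge2$ features. We write $\Delta^n$ for the probability simplex and $\mathbf b_i$ for its vertices.

**From effort to features, outcomes and states.** The agent begins round $t$ in a state $s_t$ and may send a message. The principal then announces a rule $\theta_t\in\Delta^n$, and the agent chooses an effort $e_t$ at cost $c(s_t,e_t)\in[0,1]$. Both players observe random features $o_t\in[0,1]^n$ and an outcome $y_t\in[0,1]$. Given everything before them, their means are
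$$\sigma(s_t,e_t)\qquad\text{and}\qquad\theta_t^\top\lambda(s_t,e_t),$$
where $\sigma$ and $\lambda$ take values in $[0,1]^n$. The next state is $s_{t+1}=F(s_t,e_t)$.

The sets of states and efforts and the functions $\sigma,\lambda,c,F$ are arbitrary and known only to the agent. States, efforts and costs are never observed. When all coordinates of $\lambda$ agree, the principal cares only about what the agent does, as in [11].

**Utilities and rationality.** The principal's utility is $\sum_t y_t$. The agent receives $\theta_t^\top o_t-c(s_t,e_t)$ in round $t$ and discounts by $\gamma=1-1/\tau$, where $1\le\tau\le T$. The principal commits to a policy that maps public histories to rules.

**Definition 2.1 (Rationality and regret).** A response is *$\eta$-rational* if, at the start of every round and after every history, its expected discounted continuation utility is within $\eta$ of the supremum. Let $\mathrm{OPT}$ be the supremum of $\mathbb E\sum_ty_t$ over fixed schedules $(\theta_1,\dots,\theta_T)$ and $\eta$-rational responses to them. The *regret* of a policy against a response is $\mathrm{OPT}-\mathbb E\sum_ty_t$.

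Thus the benchmark may change its rule every round, and it has ties broken in its favor. Our policy must work against every $\eta$-rational response.

**Two parameters of the agent.** Write $x(s,e)=(\sigma(s,e)-c(s,e)\mathbf 1,\ \lambda(s,e))$.

**Assumption 2.2 (Recoverability).** For all states $s,s'$, any finite effort sequence played from $s$ can be *imitated* from $s'$. That is, some effort sequence of the same length from $s'$ satisfies $\sum_t\|x_t-x'_t\|_\infty\le H$.

Stateless agents have $H=0$. The assumption also covers decaying accumulation, $s_{t+1}=\rho s_t+\Omega e_t$ with $0\le\rho<1$ and bounded efforts, whenever $x$ is uniformly Lipschitz in the state. In that case the agent imitates by repeating the same efforts.

**Definition 2.3 (Leverage).** Let $U(\theta)$ be the agent's best long-run average utility under the constant rule $\theta$. Let $m=\min_\theta U(\theta)$. The principal's *leverage* is $G=\max_\theta U(\theta)-m$.

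Lemma 3.1 shows that $U$ is well defined. We have $G\le1$, and we assume $G>0$.

## 3 Benchmark characterization

We first bound the informed principal's value by a single number. A *path* consists of a starting state, a sequence of efforts $e_t$, and a sequence of indices $i_t\in[n]$. Its round $t$ generates
$$z_t=(v_t,u_t,\bar y_t)=\big(\sigma-c\mathbf 1,\ \sigma_{i_t}-c,\ \lambda_{i_t}\big)\in[-1,1]^{n+2},$$
where the functions are evaluated at $(s_t,e_t)$. Here $u_t$ and $\bar y_t$ are the players' mean payoffs under the rule $\mathbf b_{i_t}$. Let $f_N(\xi)$ be the supremum of $\sum_t\xi^\top z_t$ over paths of length $N$.

**Lemma 3.1 (Sustainable averages).** There is a nonempty compact convex set $Z$ whose support function $h$ satisfies
$$Nh(\xi)\le f_N(\xi)\le Nh(\xi)+H\|\xi\|_1\qquad\text{for all }N,\xi.\tag{1}$$
Hence $Z$ lies in the closed convex hull of the averages of length-$N$ paths, and each such average is within $H/N$ of $Z$ in $\ell_\infty$.

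In particular, $U(\theta)=h(\theta,0,0)$. Define
$$V=\max\{\bar y:(v,u,\bar y)\in Z,\ u\ge m\},\qquad \varphi(a)=\max\{u-m:(v,u,\bar y)\in Z,\ \bar y\ge a\}.$$
So $\varphi(a)$ is the surplus of an agent who chooses his own rules subject to a quota $a$, and $V$ is the largest quota that leaves him a nonnegative surplus. The function $\varphi$ is concave and nonincreasing. Since $U$ is convex, it is maximized at a vertex, and so $\varphi(0)\ge G$.

**Proposition 3.2 (Value of the informed principal).** $\mathrm{OPT}\le TV+4T(H+\eta)/(G\tau)$.

*Proof sketch.* By randomizing the phase of a long effort plan, the agent secures about $m$ per round against any fixed schedule. His average behavior therefore nearly satisfies the constraint that defines $V$. Appendix A proves both statements.

## 4 Learning for general effort conversions

**Overview of the policy.** The principal knows $T$, $n$ and an upper bound $\bar\tau\in[\tau,T]$. She does not know $\tau$, $H$, $G$ or $\eta$. Algorithm 1 enforces a given quota, and Algorithm 2 searches for the highest enforceable one. Throughout, let
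$$K=\lceil3\log_3T\rceil,\qquad D=\lceil\bar\tau\ln(4T)\rceil.$$
A *configuration* is a triple $(L,P,B)$ of numbers in $\{1,2,4,\dots\}$ with $B\le P$ and $KP\le L\le\bar\tau$. Its *step* is $\Delta=P/L$. If there is no configuration, the principal plays arbitrarily.

> **Algorithm 1: Quota Ladder** (configuration $(L,P,B)$, base quota $q$)
>
> Start at level $k=0$, and write $q_k=q+k\Delta$.
>
> 1. Hold a *review* of at most $L$ rounds. In each round the agent names a feature $i_t$, and $\theta_t=\mathbf b_{i_t}$. The review *fails* as soon as the sum of $q_k-y_t$ over its rounds exceeds $B$. It *passes* if $L$ rounds go by without failure.
> 2. After a pass, set $k\leftarrow\max(k-1,0)$ and go to step 1.
> 3. After a failure, set $k\leftarrow k+1$. If $k<K$, hold a *penalty phase* of $P$ rounds and go to step 1. If $k=K$, the ladder *collapses* into a penalty phase that never ends.
>
> In a penalty phase, $\theta_{t,i}\propto\exp(-\alpha\sum_r o_{r,i})$. The sum is over earlier rounds of that phase, and $\alpha=\sqrt{(\ln n)/L}$.

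> **Algorithm 2: Quota Search**
>
> Give each configuration its own *ceiling* $Q=1$. Repeat the following *sweep* until time runs out.
>
> 1. Choose a configuration that maximizes $Q-5\Delta$.
> 2. For $j=1,2,\dots$, run *stage* $j$, which is a fresh ladder with base quota $q=Q-2^{-j}$.
>    - If the ladder collapses within $2^jD$ rounds, run it for $D$ rounds after the collapse. Then set $Q\leftarrow q$ and end the sweep. The stage is *rejected*.
>    - Otherwise, run it for $2^jD+D$ rounds in all. The stage is *accepted*.

**Theorem 4.1 (Upper bound).** There is an absolute constant $C$ such that, under Assumption 2.2, the regret of Algorithm 2 against every $\eta$-rational response is at most
$$\frac{C\,T\ln^2T}{G}\left(\sqrt{\frac{H+\ln(nT)}{\tau}}+\frac{\eta}{\tau}\right)+C\,\bar\tau\ln^7T.$$

The theorem rests on the next lemma. Fix a large absolute constant $C_0$ and let $B_0=C_0\big(\sqrt{\tau(H+\ln(nT))}+\eta\big)$. Call a configuration *tuned* if
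$$\tau/2<L\le\tau,\qquad B\ge B_0,\qquad P\ge6000\,KB/G.$$

**Lemma 4.2 (The ladder drifts downward).** Consider a tuned ladder with $q_K\le V$. Suppose a review begins at a history from which the principal will follow this ladder for at least $D$ more rounds. Then an $\eta$-rational agent fails the review with conditional probability at most $1/4$.

*Proof sketch.* Let $-\kappa$ be the slope of $\varphi$ at the current quota. Exploiting the tolerance $B$ gains the agent $O(K(1+\kappa)B)$ in total. A failure costs him $P$ rounds of surplus and at least $L$ rounds at a higher level. By concavity, this loss is $\Omega(PG(1+\kappa))$. The unknown factor $1+\kappa$ cancels. See Appendix B.

A collapse requires climbing $K$ levels against this drift, so a tuned ladder almost never rejects a quota much below $V$. Any ladder, tuned or not, delivers nearly its quota until it collapses. Appendix C derives Theorem 4.1 from these two facts.

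Because $n$ enters through its logarithm, the features may be the scores given by exponentially many base rules. For example, a contract paying in $[0,1]$ on each of $k$ observable results is a mixture of $2^k$ zero-one contracts, and in that setting $G=1$. For a stateless agent with $\eta\le1$ and $\tau=\bar\tau=T^{2/3}$, Theorem 4.1 gives regret $\widetilde O(\sqrt k\,T^{2/3})$, whatever his actions and costs.

### 4.1 How patient should the agent be?

**Theorem 4.3 (Lower bound).** Let $0<\eta\le1$ and $1\le\tau\le T$. Consider any policy, which may be randomized, may depend on $\tau$ and $\eta$, and may use any finite message set. For each bound below, there is a stateless instance with $G\ge3/8$ and an $\eta$-rational response against which the regret is at least

(a) $T/(100\sqrt\tau)$, provided $n\ge17\ln(4T^2/\eta)$;

(b) $\tau/16$.

*Proof sketch.* For (a), there are exponentially many ways to work, each with a cheaper way to game that produces the same features. For one hidden pair, gaming is the more expensive option, so an informed principal can induce work with a fixed rule. For the other pairs, outcomes are too noisy to sustain work at the agent's level of patience. For (b), an agent with low costs imitates one with high costs. In both parts, the benchmark is attained by a constant rule whose best response is strict. See Appendix D.

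**Corollary 4.4 (Minimax regret).** Let $H$ be a constant, $1/T\le\eta\le1$ and $51\ln(2T)\le n\le T^{O(1)}$. Over instances with $G\ge3/8$, the minimax regret is $\widetilde\Theta(T/\sqrt\tau+\tau)$ for all $1\le\tau\le T$. The single policy with $\bar\tau=T^{2/3}$ attains this rate for every $\tau\le T^{2/3}$.

Taking $\tau=1$ in part (a), a myopic agent forces average regret $1/100$ for horizons up to $e^{\Omega(n)}$.

## 5 Learning for linear effort conversions without discounting

The model of [11] falls outside Section 4. Its agent does not discount, and his features grow without bound. The proof of Theorem 4.3(b) gives linear regret against an undiscounted agent, but it relies on private costs. An agent with an effort budget has a utility that the principal can observe, and this changes the answer.

In this section, efforts $e_t\in\mathbb R^d_{\ge0}$ satisfy $\|e_t\|_1\le1$, and
$$o_t=W\Big(s_0+\Omega\sum_{r<t}e_r+e_t\Big).$$
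The agent maximizes $\sum_t\theta_t^\top o_t$, and the principal maximizes $\|\Lambda\sum_te_t\|_1$. The matrices $\Omega$ and $\Lambda$ are diagonal. We take the entries of $W$, $\Omega$, $\Lambda$ and $Ws_0$ to lie in $[0,1]$.

The principal knows none of these parameters. She observes $o_t$ and a signal $y_t\in[0,1]$ with mean $\|\Lambda e_t\|_1$. There are no messages. Here $\mathrm{OPT}$ is the Stackelberg value of [11], with exact best responses and ties broken in her favor.

Let $A=W\Omega$ have columns $a_j$, and let $\mu=\min_{\theta\in\Delta^n}\max_j\theta^\top a_j$. The *margin* of the instance is $\min_j\big|\|a_j\|_\infty-\mu\big|$. It is positive unless the largest entry of some column equals $\mu$ exactly.

> **Algorithm 3: Audition and Bonus** (parameters $\delta,\eta$)
>
> Let $N=\lceil36/\delta\rceil$ and $M=\lceil\sqrt{(N^2+\eta)/\delta}\rceil$.
>
> 1. Use the uniform rule for $2N$ rounds. Record $\hat\mu=\min_io_{N+1,i}/N$.
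> 2. For $t>2N$, define the *wage* $w_t=t\hat\mu+3+\frac\delta8\,Y\,\mathbb 1\{t>T-M\}$, where $Y=\sum_{r\le T-M}y_r$.
> 3. Let $X_t=\sum_{2N<r\le t}(\theta_r^\top o_r-w_r)$. Choose $\theta_t\in\Delta^n$ so that $\theta_t^\top o_{t-1}$ is as close as possible to $w_t-X_{t-1}$.

**Theorem 5.1 (Bounded regret).** Suppose the margin is at least $\delta\in(0,1]$ and the agent's expected total score is within $\eta$ of optimal. Then Algorithm 3 has regret $O\big(\delta^{-3/2}+\sqrt{\eta/\delta}\big)$. The implied constant is absolute.

*Proof sketch.* Features change slowly, so the principal can keep the total score from exceeding the total wage by more than 1. The agent collects his wage by first showing how high he can make his weakest feature, and then investing in any activity with $\|a_j\|_\infty>\mu$. Among those activities, the bonus makes the principal's preference his own. An informed schedule can induce no other activity, except in its last $1/\delta+1$ rounds. See Appendix E.

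If the margin is unknown, the principal can use $\delta=1/\ln T$. For fixed $\eta$, every instance with positive margin then has regret $O(\ln^{3/2}T)$ for all large $T$.

## 6 Concluding discussion

A principal can approach the value of the best informed assessment schedule without estimating how the agent works. She needs the power to commit, a noisy signal of what she cares about, and an agent who looks far enough ahead. Several questions remain.

**Sharper dependence on the parameters.** Our bounds match in $T$ and $\tau$ up to logarithms. We do not claim that the dependence on $G$ or $H$ is optimal. Theorem 4.3(a) needs $n$ at least logarithmic in $T$, and it needs $\eta>0$, although $\eta$ may be exponentially small in $n$.

**Richer dynamics.** Our observations are noisy, but our state transitions are deterministic. We leave open the case of random transitions, and that of permanent accumulation with nonlinear conversion.

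**Agents who also learn.** Our policies hand the search to the agent, who knows his own technology. It would be useful to know what survives when he must discover it too.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Splitting a path gives $f_{N+N'}\le f_N+f_{N'}$. Following one path and then imitating another, with the same indices, gives $f_{N+N'}\ge f_N+f_{N'}-H\|\xi\|_1$. By Fekete's lemma, $h=\lim_N f_N/N$ exists. Applying the two inequalities to $f_{kN}$ and letting $k\to\infty$ gives (1).

The function $h$ is finite and sublinear, so it is the support function of a nonempty compact convex set. The two inclusions follow by comparing support functions. ∎

Call the agent's mean utility in a round, minus $m$, his *net utility*. It lies in $[-2,2]$. Subtracting $m$ in every round does not change which responses are $\eta$-rational.

**Proof of Proposition 3.2.** Fix a schedule and a history with $T'$ rounds remaining. By the minimax theorem, some point of $Z$ has $v\ge m\mathbf 1$. For large $N$, take a random length-$N$ path whose expected average is within $1/N$ of this point. Select a uniformly random window of $T'$ consecutive rounds from it.

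At every position of the window, $\mathbb Ev\ge(m-O(T/N))\mathbf 1$. So some window has discounted net utility at least $-O(T^2/N)$ against the remaining schedule. The agent can imitate this window at a loss of at most $H$. Letting $N\to\infty$ shows that his optimal net continuation utility is at least $-H$.

Let $R_t\ge-(H+\eta)$ be the expected net continuation utility of an $\eta$-rational response at round $t$. Its expected net utility in round $t$ is $R_t-\gamma R_{t+1}$, with $R_{T+1}=0$. The undiscounted total is therefore
$$R_1+(1-\gamma)\sum_{t=2}^TR_t\ge-2T(H+\eta)/\tau.$$
Drawing $i_t\sim\theta_t$ turns the play into a random path with the same expected payoffs. By Lemma 3.1, some point of $Z$ has
$$u\ge m-\frac{2(H+\eta)}\tau-\frac HT,\qquad \bar y\ge\frac1T\,\mathbb E\sum_ty_t-\frac HT.$$

Every point of $Z$ satisfies $\bar y\le V+(m-u)^+/G$. This is clear if $u\ge m$. If $u=m-b$ with $b>0$, give the point weight $G/(G+b)$ and mix it with a point that has $u\ge m+G$. The mixture has $u\ge m$, so $\bar yG/(G+b)\le V$, and hence $\bar y\le V+b/G$.

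Combining these bounds with $G\le1$ and $\tau\le T$ proves the claim. ∎

## B Proof of Lemma 4.2

Since the configuration is tuned, $\tau\ge L\ge P\ge6000B_0$. For large $C_0$ it follows that $\tau\ge2$, $H\le\tau$, $H\le B$ and $B\ge6$. Also $4\tau\gamma^D\le1$.

We use summation by parts in the following form. If every partial sum of a finite or bounded infinite sequence $b_0,b_1,\dots$ is at most $b\ge0$, then $\sum_r\gamma^rb_r\le b$.

For $a<V$, let $-\kappa(a)$ be the right derivative of $\varphi$ at $a$. The function $\kappa$ is finite, nonnegative and nondecreasing, and throughout the domain of $\varphi$,
$$\varphi(a')\le\varphi(a)-\kappa(a)(a'-a).\tag{2}$$

**Lemma B.1 (Safe play).** Consider a review with quota $a\le V$. From any state there is a path of length $L$ such that $\sum_{r<L}\gamma^r(u_r-m-\varphi(a))\ge-B/2$, and following it fails the review with probability at most $T^{-3}$.

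*Proof.* Take a point of $Z$ with $u=m+\varphi(a)$ and $\bar y\ge a$. Let $\ell=\lceil\sqrt{(H+1)L}\rceil$. By Lemma 3.1 and Carathéodory's theorem in the plane, there are three length-$\ell$ paths and weights $\pi_1,\pi_2,\pi_3$ whose mixed average is within $1/L$ of $(u,\bar y)$.

The agent imitates these paths one after another. At step $j$ he chooses the path $i$ that maximizes $j\pi_i$ minus its number of earlier uses. After each step, the three discrepancies sum to zero and each exceeds $-1$. Their absolute values therefore sum to at most 4.

For every $N\le L$, the sums of $u_r$ and $\bar y_r$ over the first $N$ rounds then differ from $Nu$ and $N\bar y$ by at most
$$4\ell+2\ell+(L/\ell+1)H+1\le B/2.$$
The four terms account for scheduling, an unfinished path, imitation and approximation. Summation by parts gives the utility bound.

Failure requires some partial sum of $\bar y_r-y_r$ to exceed $B/2$. By the maximal Azuma–Hoeffding inequality, this has probability at most $\exp(-B^2/(2L))\le T^{-3}$. ∎

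**Lemma B.2 (What a phase can yield).** Condition on the start of a review or penalty phase, and number its rounds from 0. The following hold for any behavior of the agent.

(i) In a review with quota $q'\le1$ and random length $N$, for every $a<V$, the expected discounted net utility is at most
$$\mathbb E\sum_{r<N}\gamma^r\big[\varphi(a)-\kappa(a)(q'-a)\big]+3(1+\kappa(a))B.$$

(ii) In a finite or endless penalty phase, it is at most $2B$.

*Proof.* (i) Write $\kappa=\kappa(a)$. By (2), $h(0,1,\kappa)\le m+\varphi(a)+\kappa a$. By (1) and summation by parts, every realization satisfies
$$\sum_{r<N}\gamma^r(u_r-m)\le\sum_{r<N}\gamma^r\big[\varphi(a)-\kappa(q'-a)\big]+\kappa\sum_{r<N}\gamma^r(q'-\bar y_r)+(1+\kappa)H.$$
The event $\{r<N\}$ is determined before round $r$, so in expectation we may replace $\bar y_r$ by $y_r$. The stopping rule keeps all partial sums of $q'-y_r$ at most $B+1$. The last two terms thus contribute at most $(1+\kappa)(B+1+H)\le3(1+\kappa)B$.

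(ii) Exponential weights satisfies
$$\sum_{r<N}\theta_r^\top o_r\le\min_i\sum_{r<N}o_{r,i}+\frac{\ln n}{\alpha}+\frac{\alpha N}8$$
for every $N$ and every sequence in $[0,1]^n$ [5, Theorem 2.2]. Compare with a rule that minimizes $U$, and apply (1). The expected net utility of the first $N$ rounds is then at most $H+(\ln n)/\alpha+\alpha N/8$.

By summation by parts, the discounted total is at most $H+(\ln n)/\alpha+\alpha\tau/8\le H+2\sqrt{\tau\ln n}\le2B$. ∎

**Proof of Lemma 4.2.** Let the review begin at time 0 at level $k<K$, and let $p$ be its failure probability. Write
$$g_j=\varphi(q_j),\qquad\kappa=\kappa(q_k),\qquad k^*(t)=\max(k-\lfloor t/L\rfloor,0),\qquad S=\sum_{t\ge0}\gamma^tg_{k^*(t)}.$$
Thus $k^*$ is the level of an agent who always passes. Since $q_K\le V$, we have $g_j\ge0$ for all $j\le K$. Applying (2) at $a'=q_{k+1}$ and at $a'=0$ gives
$$g_k\ge\kappa\Delta,\qquad g_k+\kappa\ge G.\tag{3}$$

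*Step 1: the agent obtains at least $S-3B$.* Suppose he uses safe play in every review. If the ladder went on forever and he never failed, he would obtain at least $S-\frac{B/2}{1-\gamma^L}\ge S-\frac32B$, because $\gamma^L\le e^{-1/2}$.

A failure in the next $D\le T$ rounds has probability at most $T^{-2}$ and costs at most $4\tau$. The rounds from time $D$ onward change the total by at most $4\tau\gamma^D\le1$. So safe play yields at least $S-2B$. His actual response yields at least $S-3B$, since $\eta\le B$.

*Step 2: an upper bound.* Keep his actual behavior for $D$ rounds, and extend it arbitrarily to a ladder that goes on forever. This changes his value by at most 1. Give each round a *nominal rate*:

- $g_j$ in a review at level $j\le k$;
- $g_k-\kappa\Delta$ in a review at a level above $k$;
- $0$ in a penalty phase.

Apply Lemma B.2, with $a=q_{\min(j,k)}$ for a review at level $j$. Since $\kappa(\cdot)$ is nondecreasing, a review or penalty phase that starts at time $t$ yields in expectation at most its discounted nominal rates plus $3(1+\kappa)B\gamma^t$.

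By time $t$ there have been at most $t/L$ passes and at most $t/L+K$ failures. So at most $1+2K+3t/L$ reviews and penalty phases have begun. The sum of $\gamma^t$ over their starting times is therefore at most
$$\sum_{t\ge0}(1-\gamma)\gamma^t(1+2K+3t/L)\le2K+7.$$

*Step 3: the cost of failure.* A pass takes $L$ rounds, so the level at time $t$ is always at least $k^*(t)$. The nominal rate is therefore always at most $g_{k^*(t)}$. Note also that $g_{k^*(t)}\ge g_k$.

Suppose the first review fails. In each of the next $P$ rounds, the nominal rate is below $g_{k^*(t)}$ by at least $g_k$. Each of the next $L$ rounds belongs to a penalty phase or to a review above level $k$. By (3), the shortfall in each of those rounds is at least $\kappa\Delta$.

All these rounds occur before time $2L$, where $\gamma^t\ge(1-1/\tau)^{2\tau}\ge1/16$. The discounted nominal total is thus below $S$ by at least
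$$\tfrac1{16}\max(Pg_k,\ L\kappa\Delta)=\tfrac P{16}\max(g_k,\kappa)\ge\tfrac P{16}\max(G/2,\kappa)\ge\tfrac1{48}PG(1+\kappa).$$
The first inequality uses (3). The second follows by considering $\kappa\le1/2$ and $\kappa>1/2$ separately.

Together, the three steps give
$$S-3B\le S-\tfrac p{48}PG(1+\kappa)+3(1+\kappa)B(2K+7)+1.$$
Hence $pPG/48\le(6K+25)B\le31KB$, and $p\le1488\,KB/(PG)<1/4$. ∎

## C Proof of Theorem 4.1

Let $L^*$ be the largest power of two that is at most $\tau$. Let $B^*$ be the least power of two that is at least $B_0$, and let $P^*$ be the least one that is at least $6000KB^*/G$.

If $KP^*>L^*$, then $\tau=O(K^2B_0/G)$, and the claimed bound exceeds $T$ for large $C$. The bound is also trivial if $D\ge T$. Otherwise $(L^*,P^*,B^*)$ is a tuned configuration, with step $\Delta^*=O(KB_0/(G\tau))$. Put
$$V^\circ=V-(K+5)\Delta^*,\qquad J=\lceil\log_2T\rceil.$$
By Proposition 3.2, it suffices to prove $\mathbb E\sum_ty_t\ge TV^\circ-O(J^6D)$. We may assume $V^\circ\ge0$.

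We stop the accounting at round $T-D$, which loses at most $D$. A round of stage $j$ is *counted* if it is among the first $2^jD$ rounds of the stage, is not after a collapse, and is not after round $T-D$.

**Tuned ladders rarely reject feasible quotas.** Consider a stage that uses $(L^*,P^*,B^*)$ with $q\le V-K\Delta^*$. Lemma 4.2 applies to every review that begins in a counted round. Over such a review, $3^{\text{level}}$ does not increase in expectation when the level is positive. At level 0 it increases by at most $1/2$ in expectation.

There are at most $T$ reviews, so a collapse in a counted round has probability at most $(1+T/2)3^{-K}\le T^{-2}$. With probability at least $1-1/T$, no such stage has a counted collapse. The opposite event costs at most 1 in expectation, and we exclude it from now on.

The ceiling of the tuned configuration then always exceeds $V-K\Delta^*$. So whichever configuration is chosen for a sweep has *gap*
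$$x=Q-5\Delta-V^\circ\in(0,1].$$

**Every ladder delivers its quota.** Consider any stage, with $N$ counted rounds. These contain at most $N/L$ passes and at most $N/L+K$ failures. They therefore meet at most $2N/L+K+1$ reviews and include at most $P(N/L+K)$ penalty rounds.

Any initial $r$ rounds of a review yield at least $qr-B-1\ge qr-2P$. A penalty round yields at least $q-1$. The counted rounds thus yield at least
$$(q-5\Delta)N-(3K+2)P\ge(q-5\Delta)N-5D.$$

Define the *shortfall* of a set of rounds as the sum of $V^\circ-y_t$ over it. The stage has at most $D$ other rounds in our accounting, so stage $j$ has shortfall at most $N(2^{-j}-x)+6D$. This is always at most $7D$. For a completed accepted stage, it is at most $7D-2^jxD$.

**Few sweeps are costly.** A sweep has at most $J$ stages, so its shortfall is at most $7JD$. Suppose it ends with a rejection at stage $j$.

If $2^{j-1}x\ge7J$, then $j\ge2$ and stage $j-1$ was accepted. The shortfall of the sweep is then at most 0.

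Otherwise, call the sweep *costly*. In that case $2^{-j}>x/(14J)$, so the gap of its configuration is multiplied by at most $1-1/(14J)$.

After $14J^2$ costly sweeps, a configuration's gap is below $2^{-J}$. One more rejection makes the gap negative, and the configuration is never chosen again. There are at most $(J+1)^3$ configurations and at most one unfinished sweep. The total shortfall is therefore $O(J^3\cdot J^2\cdot JD)=O(J^6D)$. ∎

## D Proof of Theorem 4.3

Fix a policy, described by the conditional law of each rule given the public history. The instances below have finitely many efforts and no state. Backward induction gives each of them a response that depends only on the public history and is optimal at every decision.

### D.1 Part (a)

**The instances.** Let $k=\lfloor n/2\rfloor$. Take a maximal set $\mathcal C\subseteq\{0,1\}^k$ with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, a ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube. So $|\mathcal C|\ge e^{k/8}\ge4T^2/\eta$.

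Let $\epsilon=1/(50\sqrt\tau)$. For each $x\in\mathcal C$ there are two efforts. Both produce the deterministic features $(x,\mathbf 1-x)$, padded with a zero if $n$ is odd. Outcomes are Bernoulli.

| Effort | Cost | Mean outcome |
|---|---|---|
| $\mathrm{work}_x$ | $1/8$ | $1/2+\epsilon$ |
| $\mathrm{game}_x$ | $0$ | $1/2$ |

This is the *reference* instance. *Instance $x$* is the same, except that $\mathrm{game}_x$ costs $1/4$.

In instance $x$, the rule that is uniform on the support of $(x,\mathbf 1-x)$ gives utility $7/8$ to $\mathrm{work}_x$ and at most $3/4$ to every other effort. So $\mathrm{OPT}=T(1/2+\epsilon)$. The rule that is uniform on the first $2k$ features gives utility at most $1/2$, so $G\ge3/8$.

**The reference agent rarely works.** Let $\pi$ be his optimal response. Let $R_t\in[0,\tau]$ be his continuation utility, as a function of the public history at the start of round $t$, with $R_{T+1}=0$. Let $\bar R_t$ be the conditional mean of $R_{t+1}$ given that history.

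Since $R_t\le1+\bar R_t$, we have $R_t^2-\bar R_t^2\le2\tau$. Telescoping gives
$$\sum_t\mathbb E\big[(R_{t+1}-\bar R_t)^2\big]=\sum_t\mathbb E\big[R_{t+1}^2-\bar R_t^2\big]\le2\tau T.\tag{4}$$

Suppose he chooses $\mathrm{work}_x$ in round $t$. Let $R^1$ and $R^0$ be the values of $R_{t+1}$ after the outcomes 1 and 0. Choosing $\mathrm{game}_x$ would produce the same features, so optimality requires $\gamma\epsilon(R^1-R^0)\ge1/8$.

Given the history, the message, the rule and this effort, the variance of $R_{t+1}$ is then at least $(1/4-\epsilon^2)/(64\epsilon^2)\ge1/(300\epsilon^2)$. By (4) and the law of total variance, the expected number of work rounds is at most $600\tau\epsilon^2T<T/4$.

**Some instance behaves like the reference.** For a history $\mathfrak h$ at the start of a round, let $\rho_x(\mathfrak h)$ be the expected discounted number of plays of $\mathrm{game}_x$ from then on under $\pi$. Say that $x$ is *exposed* at $\mathfrak h$ if $\rho_x(\mathfrak h)>\eta$.

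Since $\sum_x\rho_x(\mathfrak h)\le\tau$, at most $T\tau/\eta\le|\mathcal C|/4$ codewords are ever exposed along any one play. Fix an $x$ that is ever exposed with probability at most $1/4$ under $\pi$.

In instance $x$, let the agent follow $\pi$ until $x$ is first exposed, and let him play optimally from then on. This response is $\eta$-rational. Indeed, before exposure his optimal value is at most $R_t$, because his costs are no lower than those of the reference agent. Following $\pi$ forever would give him $R_t-\rho_x(\mathfrak h)/4\ge R_t-\eta$, and switching to optimal play can only improve on that.

His play can be coupled with that of the reference agent until exposure. So he works in at most $T/4+T/4$ rounds in expectation. The regret is at least $\epsilon T/2=T/(100\sqrt\tau)$. ∎

### D.2 Part (b)

All features but the first are zero, and all observations are deterministic. There are two instances.

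| Effort | First feature | Outcome | Cost in I | Cost in II |
|---|---|---|---|---|
| idle | $0$ | $0$ | $1/4$ | $1/4$ |
| drill | $1$ | $1/2$ | $3/4$ | $1/4$ |
| study | $0$ | $1$ | unavailable | $0$ |

Their leverages are $1/2$ and $3/4$. The rule $\mathbf b_1$ gives $\mathrm{OPT}=T/2$ in instance I, and the rule $\mathbf b_2$ gives $\mathrm{OPT}=T$ in instance II.

Let $\Gamma=\sum_{t=1}^T\gamma^{t-1}\ge(1-1/e)\tau$, and average over rounds with weights $\gamma^{t-1}/\Gamma$. Let $p_{\rm I}$ and $p_{\rm II}$ be the average probabilities of drilling under optimal responses.

Agent I can always idle, so his average score is at least $p_{\rm I}/2$. By imitating him, agent II obtains average utility at least $p_{\rm I}/2-1/4$. Agent II earns at most $3/4$ when he drills and at most 0 otherwise. Hence $p_{\rm II}\ge(2p_{\rm I}-1)/3$, which implies $\max(1-p_{\rm I},\,p_{\rm II})\ge1/5$.

The two regrets are at least $\Gamma(1-p_{\rm I})/2$ and $\Gamma p_{\rm II}/2$. So one of them is at least $\Gamma/10\ge\tau/16$. ∎

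## E Proof of Theorem 5.1

Some column has $\|a_j\|_\infty\ge\mu$, and by the margin every such column has $\|a_j\|_\infty\ge\mu+\delta$. Among these columns, let $j^*$ maximize $\Lambda_{jj}$, and write $\lambda^*=\Lambda_{j^*j^*}$. We may assume $T>2N+M$, since otherwise the regret is at most $T=O(M)$.

**The benchmark.** Against a fixed schedule, one unit of activity $j$ in round $t$ earns the agent $(\theta_t^\top W)_j+\sum_{r>t}\theta_r^\top a_j$. This is at most $1+(T-t)\|a_j\|_\infty$. By the definition of $\mu$, some activity earns at least $(T-t)\mu$.

So when $T-t>1/\delta$, a best response uses only activities with $\|a_j\|_\infty>\mu-\delta$. By the margin, these have $\|a_j\|_\infty\ge\mu+\delta$. Therefore
$$\mathrm{OPT}\le T\lambda^*+1/\delta+1.\tag{5}$$

**Features.** Coordinatewise, $0\le o_t-A\sum_{r<t}e_r\le2$. Hence $\min_io_{t,i}\le(t-1)\mu+2$. Also $o_t-o_{t-1}=We_t-W(I-\Omega)e_{t-1}$, so $\|o_t-o_{t-1}\|_\infty\le1$. For $t>2N$, the choice of $\theta_t$ gives
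$$\min\big(w_t-X_{t-1},\ \max_io_{t-1,i}\big)-1\ \le\ \theta_t^\top o_t\ \le\ \max\big(w_t-X_{t-1},\ \min_io_{t-1,i}\big)+1.\tag{6}$$

Let $\mu^*$ be the largest value of $\hat\mu$ that the agent can produce. It exists by compactness. By the minimax theorem and the bounds above, $\mu\le\mu^*\le\mu+2/N$.

Define $w_t^*$ and $X_t^*$ with $\mu^*$ in place of $\hat\mu$, so that $w^*_t\ge w_t$ and $X^*_t\le X_t$. Then
$$\sum_{t>2N}w_t^*=\Phi+\delta MY/8,$$
where $\Phi$ does not depend on the agent's behavior.

**No response earns much more than the wage.** We have $\min_io_{t-1,i}\le w_t^*-1$. The upper bound in (6) then gives $X_t^*\le\max(1,X_{t-1}^*)$, so $X_T^*\le1$. The first $2N$ scores total at most $2N(2N+1)\le5N^2$. Every response therefore has expected total score at most
$$\Phi+\delta M\,\mathbb E[Y]/8+5N^2+1.\tag{7}$$

**Desirable effort earns the wage.** Suppose the agent attains $\hat\mu=\mu^*$ and spends his whole budget on $j^*$ from round $N+2$ onward. Then $A\sum_{r\le N}e_r\ge(N\mu^*-2)\mathbf 1$. For $t>2N$,
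$$\max_io_{t-1,i}\ge N\mu^*-2+(t-N-3)(\mu+\delta)\ge t\mu^*-5+\delta t/4\ge w_t+1.$$
The second inequality uses $\mu+\delta\le1$, $\mu+\delta\ge\mu^*+\delta/2$ and $t-N\ge t/2$. The third uses $Y\le t$ and $\delta t\ge72$.

The lower bound in (6) now gives $X_t\ge\min(-1,X_{t-1})$, so $X_T\ge-1$. This response has expected total score at least
$$\Phi+\delta M(T-M-N-1)\lambda^*/8-1.\tag{8}$$

Comparing (7) and (8), any response within $\eta$ of optimal satisfies
$$\mathbb E[Y]\ge(T-M-N-1)\lambda^*-\frac{8(5N^2+2+\eta)}{\delta M}\ge T\lambda^*-O(M).$$
The principal's expected utility is at least $\mathbb E[Y]$. By (5), her regret is $O(M)=O\big(\delta^{-3/2}+\sqrt{\eta/\delta}\big)$. ∎
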